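# Collapse of ReLU neural nets of any width during training

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep and narrow ReLU networks are often constant at initialization, and gradient methods can then fit only the mean of the target. This failure is usually attributed to the architecture or the initialization. Here we prove that training alone produces it. Take a ReLU network of any width and depth, initialize it from any distribution with a density, and train it on the squared loss by stochastic gradient descent (SGD) with a constant step size. If the labels carry Gaussian noise of any positive variance, or other noise of full support, then almost surely the long-run average loss exceeds that of the best constant predictor. We find the sharp lower bound. Unless the loss diverges, the last hidden layer is asymptotically silent and the output fluctuates about the mean of the target. No bound on the weights is assumed. The result is asymptotic. For uniform inputs and bounded weights, we also bound the time during which the network can beat a constant.

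## 1 Introduction

Neural networks (NNs) with one hidden layer are universal approximators (Cybenko, 1989; Hornik et al., 1989), but approximation theory does not say what training will find. For the rectified linear unit (ReLU) there is a specific obstruction: a neuron that is inactive on all inputs receives no gradient. Lu et al. (2018) showed that in a deep and narrow NN a whole layer is often inactive at initialization. The NN then *collapses*, and with the squared loss it converges to the mean of the target. Their bound on this probability, about $L2^{-N}$ for depth $L$ and width $N$, defines a safe region of architectures. Rister & Rubin (2020) gave further bounds, and Cheridito et al. (2021) deduced non-convergence results for SGD. Holzmüller & Steinwart (2022) proved that gradient descent can be inconsistent for two-layer NNs. In all these works the failure originates in the initialization.

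Lu et al. (2020) distinguished NNs that are dead before training from those that are dead after it, and analyzed the first kind. The second kind is well documented. Dead neurons accumulate during prolonged training (Dohare et al., 2024). In one continual-learning study, 39 of 40 runs ended in collapse, with the last hidden layer empty or nearly so (*Do dead units stay dead?*, 2026).

The theory of death during training is much less complete. Shin & Karniadakis (2020) separated permanent from tentative death of a neuron. Arnekvist et al. (2020) and Hofmann (2026) analyzed the death of a single unit, and Dufort-Labbé et al. (2024) modeled it by an absorbed random walk. Chen et al. (2023) gave conditions under which gradient noise makes sets of simpler subnetworks locally attractive. Wang & Jacot (2024) proved one-way losses of rank in regularized linear NNs. Closest in spirit, Portilheiro et al. (2026) describe an entropic "heat death" of NNs under Langevin dynamics, in which noise is added directly to the parameters. By contrast, for smooth objectives under suitable convexity or noise assumptions, constant-step SGD has an equilibrium concentrated near minima (Dieuleveut et al., 2020; Azizian et al., 2024).

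This paper determines the long-run behavior of the actual SGD recursion on ReLU NNs with noisy labels. There is no equilibrium near a useful minimum. A run either diverges or collapses to the mean (Theorem 5), and in both cases a constant predictor does better (Corollary 6). To our knowledge, this is the first almost sure collapse theorem for SGD that holds for every width and depth. In particular, no architecture in the safe region, and no initialization with a density, is safe in the long run.

## 2 Collapse from an exact solution

We first illustrate the mechanism on an example of Lu et al. (2018). The target $|x|$ on $[-1,1]$ is represented exactly by $\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)$. Start SGD at this solution, with step size $\eta$, and draw the sample $(x_0,|x_0|+\xi)$ with $x_0>0$. The preactivation of the first neuron becomes
$$x+\eta\xi\,(1+x_0x).$$
If $\eta\xi\le-1$, it is negative on all of $[-1,1]$, and the neuron never recovers.

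Gaussian noise takes such values infinitely often, but this does not prove collapse, for three reasons.

1. The noise needed to kill a neuron depends on the current weights. If the weights grow, the probabilities of death may be summable.
2. A neuron in a later layer can be revived by changes in earlier layers.
3. Large weights can cancel. A negligible change in an early layer may then move individual later neurons by a large amount, although the loss is moderate.

We show below that bounded loss forces the gradient and the Hessian of the NN to be bounded most of the time, whatever the size of the weights. This removes the first and third obstacles. An induction over the layers removes the second.

## 3 SGD on ReLU nets

Consider a NN with $L\ge2$ layers, widths $N^0=d,N^1,\dots,N^{L-1}$, and a scalar output:
$$z^0=x,\qquad h^l=W^lz^{l-1}+b^l,\qquad z^l=\mathrm{ReLU}(h^l)\quad(1\le l<L),$$
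$$\mathcal N(x;\theta)=W^Lz^{L-1}+b^L .$$
The vector $\theta\in\mathbb R^D$ collects all weights and biases. The risk is $R(\theta)=\mathbb E(\mathcal N(x;\theta)-y)^2$, and the best constant has risk $\mathrm{Var}(y)$.

A *pattern* $P$ is a set of hidden neurons. Define $z_P^l$ and $\mathcal N_P$ by replacing ReLU with the identity on $P$ and with zero elsewhere. These functions are affine in $x$ and polynomial of degree at most $L$ in $\theta$. The pattern of $(x,\theta)$ is the set of neurons with positive preactivation. For this pattern $\mathcal N=\mathcal N_P$, and backpropagation returns $\nabla_\theta\mathcal N_P$. With $\delta^l=\partial\mathcal N_P/\partial b^l$ we have $\delta^L=1$ and
$$\partial\mathcal N_P/\partial W^l=\delta^l(z_P^{l-1})^T. \tag{1}$$

At step $t$, SGD draws $B\ge1$ fresh independent samples $(x_{t,i},y_{t,i})$. Let $g_{t,i}$ and $H_{t,i}$ be the gradient and Hessian of $\mathcal N_P(x_{t,i};\cdot)$ at $\theta_t$, where $P$ is the pattern of $(x_{t,i},\theta_t)$. The update is
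$$\theta_{t+1}=\theta_t+\sum_{i=1}^Bs_{t,i}\,g_{t,i},\qquad s_{t,i}=\frac\eta B\big(y_{t,i}-\mathcal N(x_{t,i};\theta_t)\big). \tag{2}$$
Throughout, $0<\eta<2$, which is the range in which the output bias alone is stable. Put
$$A_T=T+\sum_{t<T}\log(1+R(\theta_t)).$$
A sequence of times $T_k\to\infty$ is *stable* if $A_{T_k}/T_k$ is bounded. If there is no stable sequence, then even the geometric mean of $1+R(\theta_t)$ tends to infinity, and we say that the run *diverges*.

## 4 Theoretical analysis of collapse during training

We use three assumptions.

- **A1** The input law $\mu$ has bounded support, and either has a bounded density or is supported on finitely many points.
- **A2** The labels are $y=f(x)+\xi$, where $f$ is bounded and measurable. The noise $\xi$ is independent of $x$ and has finite variance and a bounded, everywhere positive density.
- **A3** The initial parameter $\theta_0$ has a density and is independent of the samples.

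**Remark**: A2 allows Gaussian noise of arbitrarily small variance. For a finite data set, the noise is redrawn at each visit. A3 requires neither symmetry nor independence. It holds for any initialization, including an exact solution, after an arbitrarily small Gaussian perturbation.

If $\mu$ has finite support, each support point is called a *cell*. Otherwise there is one cell, a closed cube containing the support. Let $\mathcal Q$ be the finite family consisting of all $\mathcal N_P$, all entries of all $z^l_P$, and their first derivatives in $\theta$. For $Q\in\mathcal Q$ and a cell $K$, set
$$[Q]_K(\theta)=\max\Big\{1,\ \max_{x\in K}|Q(x;\theta)|\Big\}.$$
The notation $O(A_T)$ denotes a bound valid for all $T\ge1$, with an almost surely finite random constant.

The first lemma says that the noise prevents polynomials of the parameters from dropping abruptly.

**Lemma 1.** *Assume A1 and A2. There are finite random variables $Y_t\ge0$, given by a fixed function of $\theta_t$ and the samples of step $t$, such that $\sum_{t<T}Y_t=O(A_T)$ and, almost surely, for all $t,i,Q,K$:*

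(a) $1+|s_{t,i}|+|\mathcal N(x_{t,i};\theta_t)|\le e^{Y_t}$;

(b) *if $x_{t,i}\in K$, then* $[Q]_K(\theta_t)\le e^{Y_t}\max\{1,|Q(x_{t,i};\theta_t)|\}$;

(c) $[Q]_K(\theta_t+\sum_iu_ig_{t,i})\le e^{Y_t}[Q]_K(\theta_{t+1})$ *whenever $|u_i|\le1+|s_{t,i}|$ for every $i$*;

(d) $1+\|H_{t,i}\|\le e^{Y_t}|\det J_t|$, *where* $J_t=I+\sum_is_{t,i}H_{t,i}$.

A large gradient makes $\mathcal N_P$ large. By Lemma 1, it then takes a long time before the pattern $P$ can occur again with a moderate loss. This limits the frequency of large gradients.

**Lemma 2.** *Assume A1 and A2. Then*
$$\sum_{t<T}\log\big(1+\max_i|g_{t,i}|\big)=O(A_T),\qquad\log(2+|\theta_T|)=O(A_T).$$

A large Hessian expands volume in parameter space, and Lemma 2 limits the volume available.

**Lemma 3.** *Assume A1–A3. Then $\sum_{t<T}\log(1+\max_i\|H_{t,i}\|)=O(A_T)$.*

These two bounds control individual neurons.

**Lemma 4.** *Suppose that at $(x,\theta)$ the gradient and Hessian of $\mathcal N_P$ have norm at most $M$. Suppose also that its gradient in $(W^l,b^l)$ has norm at least $\epsilon>0$, for some $1\le l<L$. Then*
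$$|z_P^m|\le M(M/\epsilon)^L,\qquad\|\partial_\theta z^m_P\|\le M(M/\epsilon)^L\qquad\text{for }l-1\le m<L.$$

**Theorem 5.** *Assume A1–A3. Almost surely, along every stable sequence $T_k$,*
$$\frac1{T_k}\sum_{t<T_k}\int\min\Big\{1,\ |z^{L-1}(x;\theta_t)|+|\mathcal N(x;\theta_t)-b_t^L|\Big\}\,d\mu(x)\longrightarrow0. \tag{3}$$
*Moreover, the empirical law of $(b^L_t)_{t<T_k}$ converges weakly to the law of*
$$\eta\sum_{r\ge0}(1-\eta)^r\,\bar y_r, \tag{4}$$
*where the $\bar y_r$ are independent averages of $B$ independent labels. This law has mean $\mathbb E[y]$ and variance $\eta\,\mathrm{Var}(y)/(B(2-\eta))$.*

**Remark**: Lemmas 1–4 and Theorem 5 are proved in Appendices A–E. Assumption A3 enters only through Lemma 3. If the averages of $\log(2+|\theta_t|)$ over $t<T_k$ are bounded, the Hessian bound along $T_k$ is automatic. For such sequences the theorem holds from every $\theta_0$, including initializations with zero biases.

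The following consequence requires no stability hypothesis.

**Corollary 6.** *Assume A1–A3. Almost surely,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}R(\theta_t)\ \ge\ \Big(1+\frac{\eta}{B(2-\eta)}\Big)\mathrm{Var}(y).$$
*Equality holds almost surely for every $\theta_0$ in a nonempty open set.*

**Corollary 7.** *Assume A1 and A2. Every invariant probability measure of the Markov chain (2) is concentrated on NNs with $z^{L-1}(x;\theta)=0$ for $\mu$-almost every $x$.*

Both corollaries are proved in Appendix F.

## 5 Training time and possible remedies

### 5.1 Time to collapse

Theorem 5 gives no rate. For uniform inputs and bounded weights, a direct argument gives one from every initialization.

**Proposition 8.** *Let $\mu$ be uniform on $[0,1]^d$ and assume A2. For $M,\epsilon>0$, let*
$$G=\{\theta:|\theta|\le M,\ R(\theta)\le\mathrm{Var}(y)-\epsilon\}.$$
*There is a constant $C$, independent of $\eta$, $B$ and $\theta_0$, such that*
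$$\mathbb E\,\#\{t:\theta_t\in G\}\le\frac{C}{\min\{\mathbb P(\xi>CB/\eta),\ \mathbb P(\xi<-CB/\eta)\}}.$$

The proof is in Appendix G. For Student noise with $\alpha>2$ degrees of freedom, the bound is of order $(B/\eta)^\alpha$. For Gaussian noise it is $\exp(O(B^2/\eta^2))$. Thus, with light tails and small steps, our results are compatible with successful training over any practical horizon.

### 5.2 Changing the training procedure

Width, depth, a larger fixed batch, a smaller fixed step and the choice of initial density cannot avoid Corollary 6. A lasting remedy must change something else.

The proof uses arbitrarily large residuals, so it does not cover bounded noise or clipped updates. Nor does it cover momentum, weight decay, adaptive optimizers, normalization or decaying step sizes. We also do not rule out divergence, and (3) is a statement about time averages, so it does not assert exact death in finite time.

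## 6 Conclusion

We proved that collapse to the mean does not require a narrow architecture or a bad initialization. Under constant-step SGD with label noise of full support, it is the only alternative to divergence, for every ReLU architecture and almost every starting point. The main step is that bounded loss controls the first two derivatives of the NN (Lemmas 2 and 3), even if the weights are unbounded. The layers then stop learning one after another, beginning with the first (Theorem 5). It remains open whether the divergent alternative occurs with positive probability, and when bounded noise suffices for collapse.

## A Proof of Lemma 1

In Appendices A–F, the constants $c,C>0$ may depend on the architecture, $\eta$, $B$ and the data law.

Call a nonnegative function $Z_t$ of $\theta_t$ and the samples of step $t$ *light* if $\mathbb P(Z_t>v\mid\theta_t)\le Ce^{-cv}$ for all $v\ge0$. Then $\mathbb E\exp(\frac c2\sum_{t<T}Z_t)\le (C')^T$. Markov's inequality and the Borel–Cantelli lemma give $\sum_{t<T}Z_t=O(T)$ almost surely. Finite sums of light variables are light. It therefore suffices to prove each of the finitely many inequalities with $Y_t=C\log(1+R(\theta_t))+Z_t$ and $Z_t$ light.

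**(a)** Put $e_{t,i}=f(x_{t,i})-\mathcal N(x_{t,i};\theta_t)$, so that $s_t=(\eta/B)(e_t+\xi_t)\in\mathbb R^B$. We have $\mathbb E[e_{t,i}^2\mid\theta_t]\le2R(\theta_t)+2\mathbb E\xi^2$. By Chebyshev's inequality, $\log(1+|e_t|)$ is at most $\log(1+R(\theta_t))$ plus a light variable. Also, $\log(1+|\xi_t|)$ is light and $f$ is bounded. This proves (a).

**(b)** The claim is trivial for a one-point cell. Let $K$ be a cube and $a\ne0$ an affine function, with $m=\max_K|a|$. If $|\nabla a|\operatorname{diam}K\le m/2$, then $|a|\ge m/2$ on $K$. Otherwise $\{|a|\le\epsilon m\}$ is a slab of width at most $4\epsilon\operatorname{diam}K$. In both cases $\mu(|a|\le\epsilon m)\le C\epsilon$. Applying this to $a=Q(\cdot;\theta_t)$ proves (b).

**(c) and (d)** We use the inequality of Brudnyi & Ganzburg (1973). If $q$ is a polynomial of degree at most $D$ on $\mathbb R^B$, $V$ is a convex body, and $E\subset V$ has positive Lebesgue measure, then
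$$\max_V|q|\le(4B|V|/|E|)^D\sup_E|q|.$$
Write $\|q\|=\max_{[-1,1]^B}|q|$. Applying the inequality on $V=[-r,r]^B$ gives, for $q\ne0$ and $r\ge1$,
$$\mathbb P(|q(\xi_t)|\le\epsilon\|q\|)\le Cr^B\epsilon^{1/D}+Cr^{-2}.$$
With $r=\epsilon^{-1/(2BD)}$, the right side is at most $C\epsilon^c$.

Now let $p$ be a nonzero polynomial of degree at most $D$, determined by $\theta_t$ and the inputs of step $t$. Take $q(v)=p((\eta/B)(e_t+v))$. Since $\max_{[-r,r]^B}|q|\le Cr^D\|q\|$ for $r\ge1$, we obtain
$$\|p\|\le C(1+|e_t|)^De^{Z_t}|p(s_t)|,\qquad Z_t\text{ light}. \tag{5}$$

For (c), apply (5) to $p(u)=Q(v;\theta_t+\sum_iu_ig_{t,i})$, for each vertex $v$ of $K$ for which $p\ne0$. An affine function attains its largest modulus on $K$ at a vertex. For the allowed $u$ we have $|p(u)|\le C(2+|s_t|)^D\|p\|$. Together with (a), this proves (c).

For (d), apply (5) to $p(u)=\det(I+\sum_iu_iH_{t,i})$. Its restriction to the $i$th axis is $\prod_m(1+u\lambda_m)$, where the $\lambda_m$ are the real eigenvalues of $H_{t,i}$. At $u=\sqrt{-1}$ this has modulus at least $(1+\|H_{t,i}\|^2)^{1/2}$. All norms on univariate polynomials of degree at most $D$ are equivalent, so $\|p\|\ge c(1+\|H_{t,i}\|)$. ∎

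## B Proof of Lemma 2

The *type* of a sample is the pair $(P,K)$ formed by its pattern and its cell. Let $q$ be the number of types, and put $G_t=\max_i|g_{t,i}|$.

Suppose sample $(t,i)$ has type $(P,K)$, and let $t'>t$ be the next step containing a sample of this type. The polynomial $u\mapsto\mathcal N_P(x_{t,i};\theta_t+ug_{t,i})$ has degree at most $L$ and derivative $|g_{t,i}|^2$ at zero. By equivalence of norms and Lemma 1(c),
$$|g_{t,i}|^2\le Ce^{Y_t}[\mathcal N_P]_K(\theta_{t+1}).$$
Use Lemma 1(c) with $u=0$ at steps $t+1,\dots,t'-1$. At step $t'$, parts (a) and (b) give $[\mathcal N_P]_K(\theta_{t'})\le e^{2Y_{t'}}$. Hence
$$\log(1+|g_{t,i}|)\le C+\sum_{r=t}^{t'}Y_r. \tag{6}$$

Fix $T$. Call a step $t<T$ *exceptional* if it contains the last occurrence before $T$ of some type. There are at most $q$ exceptional steps. For each type, the intervals $[t,t']$ cover any step at most twice. Summing (6) gives
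$$\sum_{t<T,\ t\text{ not exceptional}}\log(1+G_t)\le CT+2q\sum_{t<T}Y_t=O(A_T).$$

Let $a_t=\log(2+|\theta_t|)$. At every step,
$$a_{t+1}\le a_t+C+Y_t+\log(1+G_t).$$
Since $G_t\le C(2+|\theta_t|)^{L}$, we also have $a_{t+1}\le La_t+C+Y_t$. Use this second bound at the exceptional steps and the first at all others. It follows that $\max_{t\le T}a_t\le L^q\,O(A_T)=O(A_T)$. The at most $q$ exceptional values of $\log(1+G_t)$ are then $O(A_T)$ as well. ∎

## C Proof of Lemma 3

We compare volume expansion with the available volume, in the spirit of entropy inequalities for smooth maps (Ruelle, 1978). Condition on all the inputs.

For fixed $s_t\in\mathbb R^B$, the update (2) defines a map $\Psi_t:\theta_t\mapsto\theta_{t+1}$. Split $\mathbb R^D$ into finitely many Borel sets according to the patterns of the $B$ inputs. On each set, $\Psi_t$ agrees with a polynomial map of degree at most $L$ and Jacobian $J_t$. By Bézout's theorem, under such a map a point has at most $L^D$ preimages with nonsingular Jacobian. The area formula gives, for measurable $\varphi\ge0$,
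$$\int\varphi(\Psi_t(\theta))\,|\det J_t(\theta)|\,d\theta\le C\int\varphi(\theta)\,d\theta, \tag{7}$$
with $C$ independent of the inputs and of $s_t$.

Let $p_0$ be the density of $\theta_0$. By A2, the conditional density of $s_t$ given $\theta_0,s_0,\dots,s_{t-1}$ is bounded by a constant. So the joint density of $(\theta_0,s_0,\dots,s_{T-1})$ is at most $C^Tp_0(\theta_0)$. Define
$$U_T=(1+|\theta_T|)^{-D-1}\prod_{t<T}\frac{|\det J_t|}{(1+|s_t|)^{B+1}}.$$
Integrate first in $\theta_0$, applying (7) $T$ times, and then in the variables $s_t$. For each $M$, this gives
$$\mathbb E[U_T;\ p_0(\theta_0)\le M]\le MC^T.$$
By Markov's inequality and Borel–Cantelli, almost surely $U_T\le(2C)^T$ for all large $T$. Lemmas 1(a) and 2 now show that $\sum_{t<T}\log|\det J_t|$ is bounded above by $O(A_T)$. Lemma 1(d) completes the proof. ∎

## D Proof of Lemma 4

By (1), the block of the gradient belonging to $W^{m+1}$ is $\delta^{m+1}(z_P^m)^T$. The vector $\delta^{m+1}$ does not depend on the parameters of layers $1,\dots,m$. Thus the block of the Hessian that pairs $W^{m+1}$ with those parameters is $\delta^{m+1}\otimes\partial_\theta z_P^m$. Consequently,
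$$|\delta^{m+1}|\,|z^m_P|\le M,\qquad|\delta^{m+1}|\,\|\partial_\theta z_P^m\|\le M. \tag{8}$$

For $l\le m<L$, the gradient of $\mathcal N_P$ in the parameters of layers $1,\dots,m$ is $(\partial_\theta z_P^m)^T\delta^m$. Hence $\epsilon\le|\delta^m|\,\|\partial_\theta z_P^m\|$, and (8) gives $|\delta^m|\ge(\epsilon/M)|\delta^{m+1}|$. Since $\delta^L=1$ and $\epsilon\le M$, we obtain $|\delta^m|\ge(\epsilon/M)^L$ for $l\le m\le L$. Substituting this in (8) proves the lemma. ∎

## E Proof of Theorem 5

### i) A stationary limit

We use the Krylov–Bogolyubov averaging construction. Let $O_t$ be the list of the following quantities:

- $\theta_t$ and all the numbers $[Q]_K(\theta_t)$;
- for each $i$, the input $x_{t,i}$, its cell and its pattern;
- for each $i$, the values $e_{t,i}$, $\mathcal N(x_{t,i};\theta_t)$, all $z^l(x_{t,i};\theta_t)$, $g_{t,i}$ and $\|H_{t,i}\|$.

The noise $\xi_t$ is independent of $O_t$ and of all earlier steps. Put $V_t=(O_t,\xi_t,y_t,Y_t)$. We regard each real coordinate as an element of $[-\infty,\infty]$, so that $V_t$ lies in a compact metric space.

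For fixed $n$ and continuous $\varphi,\psi$, the variables
$$\varphi(O_t,\dots,O_{t+n},\xi_t,\dots,\xi_{t+n-1})\,\big(\psi(\xi_{t+n})-\mathbb E\psi(\xi_0)\big) \tag{9}$$
form a bounded martingale difference sequence in $t$. Their averages tend to zero almost surely. Fix an outcome for which this holds for all $n$ and a countable dense family of $\varphi,\psi$. We also require Lemmas 1–3, and the ergodic theorem for finite blocks of the i.i.d. sequence $(y_t)$. None of these requirements involves a choice of stable sequence.

Let $T_k$ be stable, and let $t_k$ be uniform on $\{0,\dots,T_k-1\}$. Along a subsequence, $(V_{t_k+n})_{n\ge0}$ converges in law to a stationary process $(V_n^*)_{n\ge0}$. It suffices to prove the assertions for every such subsequence. Let
$$\mathcal G_n=\sigma(O^*_0,\dots,O^*_n,\xi^*_0,\dots,\xi^*_{n-1}).$$
The limit has the following properties.

**(P1)** By Lemmas 1–3 and Markov's inequality, the limits of $Y$, $g$, $\|H\|$, $s$, $e$ and $\mathcal N$ are almost surely finite. The limits of the parameters may be infinite.

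**(P2)** By (9), $\xi_n^*$ has the law of $\xi_0$ and is independent of $\mathcal G_n$. Since $s_n^*=(\eta/B)(e_n^*+\xi_n^*)$, the conditional law of $s_n^*$ given $\mathcal G_n$ has an everywhere positive density. The same holds at a stopping time, on the event that it is finite.

**(P3)** By Poincaré recurrence, for each Borel set $S$, if $O^*_n\in S$ for some $n$, then almost surely this happens infinitely often.

By Skorokhod's representation theorem, we may assume that the convergence is almost sure. Below, an unstarred quantity with time index $n$ is its value at time $t_k+n$, and a star denotes its limit as $k\to\infty$. "Bounded" means bounded as $k\to\infty$. Cells and patterns are eventually constant in $k$.

### ii) The gradients of all hidden layers vanish in the limit

We argue by induction on $l=1,\dots,L-1$. Assume that the blocks of $g_{n,i}^*$ belonging to layers below $l$ are almost surely zero. This is vacuous for $l=1$.

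Fix a neuron $j$ of layer $l$, and let $w$ be the vector of its incoming weights and its bias. Its gradient block is
$$\gamma_{n,i}=\delta_{n,i}\,\tilde z_{n,i},\qquad\tilde z_{n,i}=(z^{l-1}(x_{n,i};\theta_n),1),$$
where $\delta_{n,i}$ is the $j$th entry of $\delta^l$ at that sample. Call sample $(n,i)$ *moving* if $\gamma_{n,i}^*\ne0$. Call a step moving if it contains a moving sample. Define
$$v_n=\sum_{r<n}\sum_is^*_{r,i}\gamma^*_{r,i}=\lim_k(w_n-w_0).$$
Let $E$ be the maximum of $1$ and all those limits $[Q]_K(\theta_0)^*$ that are finite. Then $E$ is finite and $\mathcal G_0$-measurable.

**Claim.** For every moving sample $(n,i)$, the vector $\tilde z^*_{n,i}$ is finite, $\delta^*_{n,i}\ne0$, and
$$\tilde z^*_{n,i}\cdot v_n\ge-E. \tag{10}$$

To prove the claim, let $x$, $P$ and $K$ be the input, pattern and cell of this sample. By (P1) and Lemma 4, the entries of $z^{l-1}_P$ and $z^l_P$ and their first derivatives are bounded at $(x,\theta_n)$. This gives the first two assertions. It also follows that $j\in P$.

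For each of these entries and derivatives $Q$, Lemma 1(b) bounds $[Q]_K(\theta_n)$. Now apply Lemma 1(c) backwards, at steps $n-1,\dots,0$. It shows that $[Q]_K$ is bounded on the whole polygonal path through $\theta_0,\dots,\theta_n$.

The projection of this path to the layers below $l$ has length tending to zero, by the induction hypothesis. Its projection to $w$ has bounded length, by (P1). The derivative bounds therefore imply
$$(z_P^{l-1}(x;\theta),1)=\tilde z_{n,i}+o(1)$$
uniformly along the path.

Let $h(\theta)$ be the $j$th entry of $z^l_P(x;\theta)$. It depends only on $w$ and on the layers below $l$. Its derivative in $w$ is $(z^{l-1}_P,1)$, and its other derivatives are bounded along the path. Integrating along the path gives
$$0<h(\theta_n)=h(\theta_0)+\tilde z_{n,i}\cdot(w_n-w_0)+o(1).$$
The corresponding $[Q]_K(\theta_0)$ is bounded, so $\limsup_k h(\theta_0)\le E$. This proves (10).

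Suppose now that step $0$ is moving with positive probability. Choose a number $E_0$ such that the event
$$\mathcal A=\{\text{step }0\text{ is moving},\ E\le E_0\}$$
has positive probability. On $\mathcal A$, (P3) gives infinitely many moving steps $0=\sigma_1<\sigma_2<\cdots$. They are stopping times for $(\mathcal G_n)$.

Let $\mathcal C_r$ be the event that
$$-2<s^*_{\sigma_r,i}\,\delta^*_{\sigma_r,i}<-1\quad\text{for every moving sample of step }\sigma_r.$$
By (P2), $\mathcal C_r$ has positive conditional probability given $\mathcal G_{\sigma_r}$. Thus $\mathcal A\cap\mathcal C_1\cap\dots\cap\mathcal C_r$ has positive probability for every $r$. On this event, each of the first $r$ moving steps changes $v$ by $-\sum_iu_i\tilde z^*_i$, with $u_i\in(1,2)$ and the sum taken over its moving samples. The other steps leave $v$ unchanged. We show that this is impossible for large $r$.

*Case $l\ge2$.* All the vectors $\tilde z^*$ are nonnegative and have last coordinate $1$. Any two of them have inner product at least $1$. At step $\sigma_{r+1}$, inequality (10) gives
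$$-E_0\le\tilde z^*\cdot v_{\sigma_{r+1}}\le-r.$$
This fails for $r>E_0$.

*Case $l=1$.* We use the perceptron argument of Novikoff (1962). By A1, $|\tilde z^*|\le\kappa$ for a constant $\kappa$. By (10), each of the first $r$ moving steps increases $|v|^2$ by at most $4BE_0+4B^2\kappa^2$. Each also decreases the last coordinate of $v$ by at least $1$. Therefore
$$r^2\le r(4BE_0+4B^2\kappa^2),$$
which fails for large $r$.

Hence step $0$ is almost surely not moving. By stationarity, no step is moving. This holds for every neuron of layer $l$, which completes the induction.

### iii) The last hidden layer is silent in the limit

The vector $z^{L-1}$ is a block of $g$, so its limit is finite. Suppose that its $j$th entry has a positive limit at some sample of step $n$. At that sample $\delta_j^{L-1}=W^L_j$. By ii), the limit of $W_j^L$ at step $n$ is zero.

By (P3), there is a next step $n'>n$ with the same property, and the limit of $W_j^L$ is zero there too. In the limit, $W^L_j$ does not change during steps $n+1,\dots,n'-1$. Consequently,
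$$\sum_is_{n,i}^*\,z_j^{L-1}(x_{n,i};\theta_n)^*=0.$$
The coefficients are $\mathcal G_n$-measurable and not all zero, so (P2) shows that this event has probability zero. Thus $z^{L-1}$ has limit zero at every sample.

Furthermore,
$$\mathcal N-b^L=\delta^{L-1}\cdot z^{L-1}\longrightarrow0.$$
The integrand in (3), evaluated at $x_{t,1}$, therefore has average tending to zero along $T_k$. Its difference from its $\mu$-integral is a bounded martingale difference sequence, whose averages tend to zero almost surely. This proves (3).

### iv) The output bias

By iii) and (P1), the limit $c_n=(b^L_n)^*$ is finite. By (2),
$$c_{n+1}=(1-\eta)c_n+\eta\,\bar y^*_n,$$
where the $\bar y_n^*$ are i.i.d. averages of $B$ independent labels. Iterating gives
$$c_n=(1-\eta)^nc_0+\eta\sum_{r<n}(1-\eta)^r\bar y^*_{n-1-r}. \tag{11}$$
Since $|1-\eta|<1$, the law of $c_n$ tends to the law of (4). By stationarity it equals that law. The mean and variance follow by summing geometric series. ∎

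## F Proof of Corollaries 6 and 7

For Corollary 6, there is nothing to prove if the lower limit is infinite. Otherwise choose $T_k$ attaining it. This sequence is stable, because $\log(1+R)\le R$. Pass to a limit process as in Appendix E.

For each integer $M$, the martingale law of large numbers, applied to the truncated sample losses, gives
$$\lim_k\frac1{T_k}\sum_{t<T_k}R(\theta_t)\ge\mathbb E\min\{M,(c_n-y^*_{n,1})^2\}\qquad\text{for every }n.$$
By (11), as $n\to\infty$ the pair $(c_n,y_{n,1}^*)$ converges in law to an independent pair, consisting of the variable (4) and a label. Letting $M\to\infty$ gives the stated bound.

For equality, take $\theta_0$ such that $h^{L-1}$ is strictly negative on the compact support of $\mu$. Such parameters form a nonempty open set. From any of them, only $b^L$ changes, and $R(\theta_t)=\mathrm{Var}(y)+(b_t^L-\mathbb Ey)^2$. The ergodic theorem for the recursion (11) gives equality.

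For Corollary 7, draw $\theta_0$ from an invariant measure. Then $(V_t)$ is itself stationary and satisfies (P1)–(P3). Apply parts ii) and iii) of Appendix E with this process at every index $k$. They give $z^{L-1}(x_{0,1};\theta_0)=0$ almost surely. Since $x_{0,1}$ is independent of $\theta_0$, the claim follows. ∎

## G Proof of Proposition 8

Here the constants depend on the architecture, $M$, $\epsilon$ and the data law, but not on $\eta$ or $B$. For $\theta\in G$, the triangle inequality for standard deviations gives
$$\sqrt{\mathrm{Var}\,\mathcal N(x;\theta)}\ge\sqrt{\mathrm{Var}(y)}-\sqrt{R(\theta)}\ge c.$$
By the Poincaré inequality on the cube, $\int|\nabla_x\mathcal N|^2d\mu\ge c$. We have $\nabla_x\mathcal N=(W^1)^T\delta^1$ almost everywhere, and both factors are bounded on $G$. Hence some first-layer neuron $j$ satisfies $\mu(|\delta^1_j|\ge c)\ge c$.

One step changes the preactivation of this neuron at $x$ by
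$$\sum_is_{t,i}\,\delta^1_j(x_{t,i})\,(1+x_{t,i}\cdot x),\qquad\text{where }1\le1+x_{t,i}\cdot x\le1+d.$$
By Markov's inequality and $\eta<2$, with probability at least $1/2$ the terms with $i\ge2$ total at most $C$ in modulus, uniformly in $x$.

Independently of those terms, with probability at least
$$p=c\min\{\mathbb P(\xi>CB/\eta),\ \mathbb P(\xi<-CB/\eta)\},$$
we have $|\delta^1_j(x_{t,1})|\ge c$, while $\xi_{t,1}$ has the opposite sign and modulus above $CB/\eta$. If the constant in $p$ is large enough, the two events together make the new preactivation negative on the whole cube. The neuron then never changes again.

Each visit to $G$ therefore permanently kills a previously live first-layer neuron, with conditional probability at least $p/2$. There are only $N^1$ such neurons, so the expected number of visits is at most $2N^1/p$. ∎
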